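\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Gaussian width and the acceleration of conditional gradient methods for multiobjective composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
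\maketitle

\noindent{\bf Abstract:}
Conditional gradient methods for problems with $m$ composite objectives repeatedly minimize a maximum of linearized objectives over a compact convex set. For convex problems they need $\Oh(L\Omega^2/\eps)$ such subproblems, where $L$ is the Lipschitz constant of the gradients and $\Omega$ is the diameter of the set. We show that random affine pieces added to the maximum reduce this number on sets of small Gaussian width $W$. With $M\geq 2m+2$ pieces per subproblem, a randomized method solves convex problems in any dimension with $\Oh(\sqrt{L\Omega^2/\eps})$ Jacobian evaluations and, up to logarithmic factors,
$$\sqrt{L\Omega^2/\eps}+(L/\eps)\min\{\Omega^2,\,W^2/M\}$$
subproblems. In high dimension, the second term is necessary, up to a logarithm, for every method that returns a feasible point and knows the set only through such subproblems. In the same model, deterministic methods need a number of order $L\Omega^2/\eps$ for every $M$, even on simplices. Upper bounds for strongly convex and nonconvex problems are also given. The bounds count subproblems, not arithmetic operations.

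\section{Introduction}

Since the work of Fliege and Svaiter \cite{FS}, descent methods for multiobjective optimization have obtained their directions by minimizing the largest of the linearized objectives. We study what this min--max step can achieve for the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}F(x):=G(x)+H(x).
\end{equation}
The components of $F$ are $f_j=g_j+h_j$, for $j\in\J:=\{1,\ldots,m\}$. Each $g_j$ is proper, convex and lower semicontinuous, each $h_j$ has an $L$-Lipschitz gradient, and $\C:=\dom(G)$ is compact, with diameter at most $\Omega$.

The proximal gradient method for \eqref{eq:P} adds a Euclidean quadratic term to the maximum \cite{TFY19}. Its accelerated version needs $\Oh(\eps^{-1/2})$ iterations on convex problems \cite{TFY23}. The generalized conditional gradient method of Assun\c c\~ao, Ferreira and Prudente \cite{AFP23}, which extends \cite{AFP21,FW}, omits the quadratic term and solves
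\begin{equation}\label{eq:AFP}
\min_{u\in\C}\max_{j\in\J}\big(g_j(u)-g_j(x^k)+\langle\nabla h_j(x^k),u-x^k\rangle\big).
\end{equation}
For polyhedral $G$, this replaces a quadratic program by a linear one. The price is a bound of $\Oh(L\Omega^2/\eps)$ iterations in the convex case. See \cite{CZTY} for recent work on the step size and for further variants. The same subproblem, with constant terms allowed, is used in fully composite optimization \cite{DN,VDJF}. There, Vladarean, Doikov, Jaggi and Flammarion \cite{VDJF} reduce the number of Jacobian evaluations to $\Oh(\eps^{-1/2})$, while the number of subproblems remains $\Oh(\eps^{-1})$. We know of no better dimension-free bound for general convex problems.

For linear minimization, the order $L\Omega^2/\eps$ is optimal in high dimension, because each call reveals only one vertex of a simplex \cite{Jaggi,Lan}; see also \cite{Pokutta}. This argument does not settle the matter for \eqref{eq:AFP}. A maximum of $M$ affine functions can attain its minimum inside a face with $M$ vertices, so the simplex gives only the lower bound $L\Omega^2/(M\eps)$. Moreover, the maximum can contain pieces other than the objectives. This raises the question of how many min--max subproblems with $M$ pieces are needed, and whether they can match the accelerated proximal method.

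In this paper we show that the answer depends on the Gaussian width of $\C$. Let $W$ bound this width, let $M\geq2m+2$ and $0<\eps\leq L\Omega^2$, and set
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac{L}{\eps}\min\Big\{\Omega^2,\frac{W^2}{M}\Big\}.
\end{equation}
Our subproblems differ from \eqref{eq:AFP} in allowing constant terms and additional affine pieces. The results are the following, where $\Ot$ hides logarithmic factors.
\begin{itemize}
\item For convex problems, a randomized method reaches accuracy $\eps$ with high probability, using $\Oh(\sqrt{L\Omega^2/\eps})$ Jacobian evaluations and $\Ot(\sqrt{L\Omega^2/\eps}+\Gamma)$ subproblems (Theorem~\ref{th:main}). On a polytope with $V$ vertices one may take $W^2=2\Omega^2\ln V$. The gain over \cite{AFP23,VDJF} is then about $M/\ln V$, until the accelerated proximal bound is reached.
\item In high dimension, a randomized method that accesses $\C$ only through $K$ subproblems needs $K\ln(6K)\geq\Gamma/24$ (Theorem~\ref{th:rand}). Thus $\Gamma$ is the complexity, up to logarithms, whenever $\Gamma\geq\sqrt{L\Omega^2/\eps}$. For fixed $M$, $W$ and $\Omega$, this covers all small $\eps$.
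\item In the same model, deterministic methods need a number of order $L\Omega^2/\eps$ for every $M$, even on simplices (Theorem~\ref{th:det}). The rate of \cite{AFP23} is therefore optimal among deterministic methods, and randomization can give an exponential saving (Remark~\ref{rem:sep}).
\end{itemize}
We also obtain upper bounds for strongly convex and for nonconvex problems. A subproblem with more pieces is more expensive to solve, and we make no claim about running time.

The method has three ingredients. First, on $\C-\C$ the Euclidean norm is bounded by a random seminorm of rank $q$, up to an additive error of order $W/\sqrt q$. This is a form of Milman's low $M^*$ estimate; see \cite{Ver15}. Pilanci and Wainwright \cite{PW} used sketches governed by Gaussian widths for constrained least squares. Second, an accelerated method run in this seminorm pays for the additive error just as the Frank--Wolfe method pays for the diameter. Here we use the sliding technique of \cite{LO,LZ}. Third, a randomly rotated cube can replace a Euclidean ball when only one unknown point has to be retained. It provides a randomized version of the local oracle of Garber and Hazan \cite{GH}, and reduces each proximal step in the seminorm to a few min--max subproblems. The lower bounds combine the sparsity argument of \cite{Jaggi,Lan}, a Shapley--Folkman type count on a product of simplices, and the usual resisting oracles and random rotations \cite{NY,WS}.

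Other ways around the $1/\eps$ barrier use different resources. Bounds logarithmic in $1/\eps$ are available at the price of a dependence on the dimension \cite{GH,LogLMO}. Dubois-Taine, Bach, Berthet and Taylor \cite{DBBT} accelerate the scalar method by solving many randomly perturbed linear problems in parallel and averaging the solutions. A min--max subproblem, in contrast, returns a single point.

Section~\ref{sec:pre} collects the probabilistic tools. Section~\ref{sec:prob} states the assumptions, defines the subproblems and constructs the seminorm. The method and its upper bounds are in Section~\ref{sec:method}, the lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the componentwise order, and $e:=(1,\ldots,1)^T$. The {\it Gaussian width} of a nonempty compact set $\mathcal D\subset\R^n$ is
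$$w(\mathcal D):=\E\max_{d\in\mathcal D}\langle\xi,d\rangle,$$
where $\xi$ is a standard Gaussian vector. It is invariant under translations, and $w(\mathcal D-\mathcal D)=2w(\mathcal D)$. Restricting the maximum to two points gives
\begin{equation}\label{eq:diamw}
\diam(\mathcal D)\leq\sqrt{2\pi}\,w(\mathcal D).
\end{equation}
The expected maximum of $V$ centered Gaussian variables of variance at most one is at most $\sqrt{2\ln V}$. Hence a polytope with $V$ vertices satisfies $w(\mathcal D)\leq\diam(\mathcal D)\sqrt{2\ln V}$.

The following facts are standard.

\begin{lemma}\label{le:gauss}
Let $\Xi\in\R^{q\times n}$ have independent standard Gaussian entries and rows $\xi_1,\ldots,\xi_q$. Let $\mathcal D\subset\R^n$ be compact, with $0\in\mathcal D$ and $\|d\|\leq D$ for all $d\in\mathcal D$.
\begin{itemize}
\item[(i)] If $Z$ is a $\kappa$-Lipschitz function of $\Xi$ in the Frobenius norm, then $\Prob(Z>\E Z+\kappa\sqrt{2\ell})\leq\exp(-\ell)$ for all $\ell>0$.
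\item[(ii)] $\E\max_{d\in\mathcal D}\|\Xi d\|\leq w(\mathcal D)+\sqrt q\,D$.
\item[(iii)] $\E\max_{d\in\mathcal D}\big(\sqrt{2/\pi}\,\|d\|-\frac1q\sum_{i=1}^q|\langle\xi_i,d\rangle|\big)\leq2w(\mathcal D)/\sqrt q$.
\item[(iv)] If $Q$ is a uniformly distributed orthogonal $q\times q$ matrix, $y\in\R^q$ and $\Lambda>0$, then $\Prob(\sqrt q\,\|Qy\|_\infty>\Lambda\|y\|)\leq2q\exp(-\Lambda^2/2)$.
\end{itemize}
\end{lemma}

Items (i) and (ii) are Gaussian concentration and the Chevet--Gordon inequality \cite{LT,Ver18}. For (iii), symmetrization bounds the left side by $(2/q)\,\E\max_d\sum_i\epsilon_i|\langle\xi_i,d\rangle|$, with independent random signs $\epsilon_i$. The contraction principle removes the absolute values, and $\sum_i\epsilon_i\xi_i$ has the law of $\sqrt q\,\xi$; see \cite{LT,Ver15}. Item (iv) is a union bound over $2q$ spherical caps \cite[Lemma~2.2]{Ball}.

\section{The multiobjective composite optimization problem}\label{sec:prob}

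The following conditions hold throughout, with positive constants $L$, $\Omega$ and $W$.
\begin{itemize}
\item[\bf(A1)] Each $h_j:\R^n\to\R$ is differentiable, and $\nabla h_j$ is $L$-Lipschitz.
\item[\bf(A2)] Each $g_j:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
\item[\bf(A3)] The set $\C:=\bigcap_{j}\dom(g_j)$ is compact, $\diam(\C)\leq\Omega$ and $w(\C)\leq W$. A point $x^0\in\C$ is given.
\end{itemize}
The next condition is used only where stated.
\begin{itemize}
\item[\bf(A4)] Each $h_j$ is convex.
\end{itemize}
Fix a reference vector $r\in\R^m$, for instance $r=F(x^0)$, and define
$$\varphi(x):=\max_{j\in\J}\big(f_j(x)-r_j\big).$$
We call $x$ an {\it $\eps$-solution} if $\varphi(x)\leq\min\varphi+\eps$. Such a point belongs to $\C$. The next lemma shows that this notion controls the error measure used in \cite{AFP23}.

\begin{lemma}
If $x$ is an $\eps$-solution, then $\min_{j\in\J}(f_j(x)-f_j(y))\leq\eps$ for all $y\in\C$. If $r=F(x^0)$, then also $F(x)\preceq F(x^0)+\eps e$.
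\end{lemma}
\begin{proof}
For an index $j$ attaining the maximum in $\varphi(y)$, we have $f_j(x)-f_j(y)\leq\varphi(x)-\varphi(y)\leq\eps$. If $r=F(x^0)$, then $\min\varphi\leq\varphi(x^0)=0$, so $\varphi(x)\leq\eps$.
\end{proof}

\subsection{The min--max subproblem}

\begin{definition}\label{def:sub}
Put $g_0:=0$. A {\it subproblem with $M$ pieces} is a problem of the form
\begin{equation}\label{eq:sub}
\min_{u\in\C}\max_{1\leq i\leq M}\big(g_{j_i}(u)+\langle a_i,u\rangle+b_i\big),\qquad j_i\in\J\cup\{0\},\quad a_i\in\R^n,\quad b_i\in\R.
\end{equation}
A {\it solver} returns one minimizer of \eqref{eq:sub}. A {\it method} chooses subproblems adaptively, may evaluate $G$ at convex combinations of $x^0$ and the returned points, and has no other access to $G$. It may use $H$ freely. All rules are assumed measurable, and a method must work with every solver.
\end{definition}

Minimizers exist by (A2)--(A3). Up to constant terms, \eqref{eq:sub} is the subproblem \eqref{eq:AFP} of a problem with $M$ objectives, in which the pieces with $j_i=0$ are artificial linear objectives. It is a linear program when $G$ is polyhedral. Since pieces can be repeated, ``$M$ pieces'' and ``at most $M$ pieces'' mean the same.

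\subsection{A seminorm of low rank}

Fix an integer $q\geq1$ and $\delta\in(0,1)$, and put $\ell:=\ln(4/\delta)>1$. Define $S\in\R^{q\times n}$ and $\rho\geq0$ as follows.
\begin{itemize}
\item[(a)] If $q\geq n$, let $S$ have orthonormal columns and let $\rho:=0$.
\item[(b)] If $q<n$ and $180\,\ell\,W^2\geq q\,\Omega^2$, let $S:=0$ and $\rho:=\Omega$.
\item[(c)] Otherwise, let $S:=\sqrt{\pi/q}\,\Xi$, with $\Xi$ as in Lemma~\ref{le:gauss}, and let $\rho^2:=180\,\ell\,W^2/q$.
\end{itemize}
In all three cases,
\begin{equation}\label{eq:rho}
\rho^2\leq\min\{\Omega^2,\ 180\,\ell\,W^2/q\}.
\end{equation}
We write $\Omega_S:=\diam(S\C)$.

\begin{lemma}\label{le:sketch}
Let $y\in\R^n$ be fixed. With probability at least $1-3\delta/4$,
\begin{equation}\label{eq:dom}
\|u-v\|^2\leq\|S(u-v)\|^2+\rho^2,\qquad\forall\,u,v\in\C,
\end{equation}
and also $\Omega_S\leq5\sqrt\ell\,\Omega$ and $\|Sy\|\leq5\sqrt\ell\,\|y\|$.
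\end{lemma}
\begin{proof}
Cases (a) and (b) are immediate. In case (c), put $\mathcal D:=\C-\C$, and let $Z\geq0$ be the maximum in Lemma~\ref{le:gauss}(iii). Then $\E Z\leq4W/\sqrt q$. By the Cauchy--Schwarz inequality and \eqref{eq:diamw}, $Z$ is a Lipschitz function of $\Xi$ with constant $\sqrt{2\pi}\,W/\sqrt q$. Hence, outside an event of probability at most $\delta/4$,
$$Z\leq(4+2\sqrt{\pi\ell})\,W/\sqrt q.$$
For $d\in\mathcal D$ we have $\sqrt{2/\pi}\,\|d\|\leq\|\Xi d\|/\sqrt q+Z$, and therefore $\|d\|^2\leq\|Sd\|^2+\pi Z^2$. Since $\pi(4+2\sqrt\pi)^2<180$, this gives \eqref{eq:dom}.

By Lemma~\ref{le:gauss}(i)--(ii), outside a second event of probability at most $\delta/4$,
$$\Omega_S\leq\sqrt{\pi/q}\,\big(2W+\sqrt q\,\Omega+\sqrt{2\ell}\,\Omega\big)\leq\sqrt\pi\,\big(1.15+\sqrt{2\ell}\big)\Omega\leq5\sqrt\ell\,\Omega,$$
because $2W/\sqrt q\leq0.15\,\Omega$ in case (c). Finally, $\E\|\Xi y\|\leq\sqrt q\,\|y\|$. So, outside a third such event, $\|Sy\|\leq\sqrt\pi(1+\sqrt{2\ell})\|y\|\leq5\sqrt\ell\,\|y\|$.
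\end{proof}

\section{The randomized conditional gradient method}\label{sec:method}

We first show how to compute a proximal step in the seminorm $\|S\cdot\|$ from subproblems with $m+2q$ pieces. We then use these steps in an accelerated scheme.

\subsection{Proximal steps from min--max subproblems}

Given $v\in\C$ and $\mu>0$, consider minimizing over $\C$ the function
\begin{equation}\label{eq:Psi}
\Psi(u):=\psi(u)+\frac\mu2\|S(u-v)\|^2,\qquad\text{where}\quad\psi(u):=\max_{j\in\J}\big(g_j(u)+\langle a_j,u\rangle+b_j\big).
\end{equation}

\medskip\hrule
\begin{algorithm}\label{alg:prox}
{\bf Proximal step by random cubes}
\begin{description}
\item[Step 0.] Given $\psi$, $v$, $\mu$, $S$ and $\eta\in(0,1/4]$, set
$$\Lambda:=2\sqrt{\ln(100q/\eta^2)},\qquad I:=\lceil32\Lambda^2\ln(1/\eta)\rceil.$$
Compute a minimizer $p_0$ of $\psi$ over $\C$. Set $\tau_0:=\|S(p_0-v)\|$ and $i\gets0$.
\item[Step 1.] Draw a new uniformly distributed orthogonal $q\times q$ matrix $Q_i$, and put
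$$\psi_i(u):=\psi(u)-\psi(p_i)+\mu\langle S(p_i-v),S(u-p_i)\rangle.$$
Compute a solution $\bar p_i$ and the optimal value $\theta_i$ of
\begin{equation}\label{eq:cube}
\min_{u\in\C}\ \max\Big\{\psi_i(u)+\frac\mu4\tau_i^2,\ \ \sqrt q\,\|Q_iS(u-p_i)\|_\infty-\Lambda\tau_i\Big\}.
\end{equation}
\item[Step 2.] If $\theta_i\leq0$, set $p_{i+1}:=p_i+(\bar p_i-p_i)/(4\Lambda^2)$. Otherwise, set $p_{i+1}:=p_i$. In both cases, set $\tau_{i+1}:=\tau_i\sqrt{1-1/(16\Lambda^2)}$.
\item[Step 3.] Set $i\gets i+1$. If $i=I$, return $p_I$. Otherwise, go to Step 1.
\end{description}
\end{algorithm}
\hrule\medskip

Problem \eqref{eq:cube} has the form \eqref{eq:sub}, with $m+2q$ pieces. Thus Algorithm~\ref{alg:prox} solves $I+1=\Oh(\ln^2(q/\eta))$ subproblems.

\begin{lemma}\label{le:prox}
For any fixed input, the output $p$ of Algorithm~\ref{alg:prox} belongs to $\C$. With probability at least $1-\eta$, it satisfies
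\begin{equation}\label{eq:three}
\Psi(p)+\frac\mu2\|S(x-p)\|^2\leq\Psi(x)+\frac{3\mu}{2}\,\eta\,\Omega_S^2,\qquad\forall\,x\in\C.
\end{equation}
\end{lemma}
\begin{proof}
Since $\Lambda\geq1$, all iterates are convex combinations of points of $\C$. Let $p^*$ minimize $\Psi$ over $\C$. For $x\in\C$ and $t\in(0,1)$,
$$\Psi(p^*)\leq\Psi(p^*+t(x-p^*))\leq(1-t)\Psi(p^*)+t\Psi(x)-\frac\mu2t(1-t)\|S(x-p^*)\|^2.$$
Rearranging, dividing by $t$ and letting $t\to0$ gives
\begin{equation}\label{eq:growth}
\Psi(p^*)+\frac\mu2\|S(x-p^*)\|^2\leq\Psi(x),\qquad\forall\,x\in\C.
\end{equation}

Consider the event
\begin{equation}\label{eq:flat}
\sqrt q\,\|Q_iS(p^*-p_i)\|_\infty\leq\Lambda\|S(p^*-p_i)\|,\qquad i=0,\ldots,I-1.
\end{equation}
The matrix $Q_i$ is independent of $p_i$. Also, $I\leq33\Lambda^2\ln(1/\eta)$ and $\Lambda^2\exp(-\Lambda^2/4)\leq3/2$. By Lemma~\ref{le:gauss}(iv), the probability that \eqref{eq:flat} fails is at most
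$$2qI\exp(-\Lambda^2/2)\leq99\,q\ln(1/\eta)\exp(-\Lambda^2/4)\leq\eta^2\ln(1/\eta)\leq\eta.$$

Assume \eqref{eq:flat}. We prove by induction that
\begin{equation}\label{eq:inv}
\Psi(p_i)-\Psi(p^*)\leq\frac\mu2\tau_i^2.
\end{equation}
For $i=0$, this follows from $\Psi(p^*)\geq\psi(p^*)\geq\psi(p_0)$. Suppose it holds for $i$. The function $\psi_i$ is convex, vanishes at $p_i$, and satisfies
\begin{equation}\label{eq:ident}
\Psi(u)-\Psi(p_i)=\psi_i(u)+\frac\mu2\|S(u-p_i)\|^2.
\end{equation}
If $\theta_i\leq0$, then $\psi_i(\bar p_i)\leq-\mu\tau_i^2/4$ and $\|S(\bar p_i-p_i)\|\leq\sqrt q\,\|Q_iS(\bar p_i-p_i)\|_\infty\leq\Lambda\tau_i$. With $\lambda:=1/(4\Lambda^2)$, identity \eqref{eq:ident} gives
$$\Psi(p_{i+1})-\Psi(p_i)\leq-\lambda\frac\mu4\tau_i^2+\frac\mu2\lambda^2\Lambda^2\tau_i^2=-\frac{\mu\tau_i^2}{32\Lambda^2},$$
which proves \eqref{eq:inv} for $i+1$.

Now let $\theta_i>0$. By \eqref{eq:growth} and \eqref{eq:inv}, $\|S(p^*-p_i)\|\leq\tau_i$. So, by \eqref{eq:flat}, the second entry of the maximum in \eqref{eq:cube} is nonpositive at $u=p^*$. The first entry must then be positive there, and \eqref{eq:ident} gives
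$$\Psi(p_i)-\Psi(p^*)\leq-\psi_i(p^*)<\frac\mu4\tau_i^2\leq\frac\mu2\tau_{i+1}^2.$$
Since $p_{i+1}=p_i$, the induction is complete.

The choice of $I$ ensures $\tau_I\leq\eta\tau_0\leq\eta\Omega_S$. Therefore $\Psi(p)\leq\Psi(p^*)+\mu\eta^2\Omega_S^2/2$ and, by \eqref{eq:growth}, $\|S(p-p^*)\|\leq\eta\Omega_S$. The latter implies $\|S(x-p)\|^2\leq\|S(x-p^*)\|^2+2\eta\Omega_S^2$ for $x\in\C$. Combining these estimates with \eqref{eq:growth} proves \eqref{eq:three}.
\end{proof}

\subsection{Convergence analysis for convex problems}

For integers $k\geq1$, put $\alpha_k:=2/(k+1)$ and $A_k:=k(k+1)/2$, and let $A_0:=0$. Then
\begin{equation}\label{eq:A}
A_k\alpha_k=k,\qquad A_k(1-\alpha_k)=A_{k-1}.
\end{equation}

\medskip\hrule
\begin{algorithm}\label{alg:main}
{\bf Randomized accelerated conditional gradient method}
\begin{description}
\item[Step 0.] Given $S$, integers $N,T\geq1$ and $\eta\in(0,1/4]$, set $c^0:=v^0:=x^0$ and $k\gets1$.
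\item[Step 1.] Set $\beta_k:=2L/k$, $y^k:=(1-\alpha_k)x^{k-1}+\alpha_kc^{k-1}$, and
$$\varphi_k(u):=\max_{j\in\J}\big(g_j(u)+h_j(y^k)+\langle\nabla h_j(y^k),u-y^k\rangle-r_j\big).$$
\item[Step 2.] Set $u_0:=v_0:=v^{k-1}$. For $t=1,\ldots,T$:
\begin{itemize}
\item set $z_t:=(1-\alpha_t)u_{t-1}+\alpha_tv_{t-1}$;
\item let $v_t$ be the output of Algorithm~\ref{alg:prox} for
$$\psi(u)=\varphi_k(u)+\beta_k\langle z_t-c^{k-1},u\rangle,\qquad v=v_{t-1},\qquad\mu=2\beta_k/t;$$
\item set $u_t:=(1-\alpha_t)u_{t-1}+\alpha_tv_t$.
\end{itemize}
\item[Step 3.] Set
$$x^k:=(1-\alpha_k)x^{k-1}+\alpha_ku_T,\qquad c^k:=\frac1{A_T}\sum_{t=1}^Tt\,z_t,\qquad v^k:=v_T.$$
\item[Step 4.] If $k=N$, return $x^N$. Otherwise, set $k\gets k+1$ and go to Step 1.
\end{description}
\end{algorithm}
\hrule\medskip

All points generated belong to $\C$. The algorithm evaluates $H$ and its Jacobian $N$ times, and it calls Algorithm~\ref{alg:prox} $NT$ times. In the next estimate, the last term has the usual Frank--Wolfe form, with $\rho$ in place of the diameter.

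\begin{proposition}\label{pr:rate}
Assume (A4). Suppose that \eqref{eq:dom} holds and that all calls of Algorithm~\ref{alg:prox} satisfy \eqref{eq:three}. Then, for all $x\in\C$,
\begin{equation}\label{eq:rate}
\varphi(x^N)-\varphi(x)\leq\frac{2L\|x-x^0\|^2}{N^2}+\frac{8L\|S(x-x^0)\|^2}{(NT)^2}+\frac{8L(\rho^2+3\eta\Omega_S^2)}{NT}.
\end{equation}
\end{proposition}
\begin{proof}
Put $\sigma^2:=\rho^2+3\eta\Omega_S^2$. Fix $k$, write $\beta:=\beta_k$, and define
$$\Phi(u):=\varphi_k(u)+\frac\beta2\|u-c^{k-1}\|^2,\qquad\Phi_t(u):=\Phi(u)-\frac\beta2\|u-z_t\|^2.$$
The function $\Phi_t$ differs by a constant from the function $\psi$ used at step $t$. In particular, it is convex. Since $\Phi_t\leq\Phi$ and $u_t-z_t=\alpha_t(v_t-v_{t-1})$, inequality \eqref{eq:dom} and $\alpha_t/2\leq1/t$ give
\begin{align*}
\Phi(u_t)&=\Phi_t(u_t)+\frac\beta2\alpha_t^2\|v_t-v_{t-1}\|^2\\
&\leq(1-\alpha_t)\Phi(u_{t-1})+\alpha_t\Big(\Phi_t(v_t)+\frac\beta t\|S(v_t-v_{t-1})\|^2+\frac\beta t\rho^2\Big).
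\end{align*}
By \eqref{eq:three} with $\mu=2\beta/t$, the expression in large parentheses is at most
$$\Phi(x)-\frac\beta2\|x-z_t\|^2+\frac\beta t\big(\|S(x-v_{t-1})\|^2-\|S(x-v_t)\|^2+\sigma^2\big).$$
Multiply the resulting inequality by $A_t$, use \eqref{eq:A}, and sum over $t$. Since $\sum_tt\|x-z_t\|^2\geq A_T\|x-c^k\|^2$ by convexity, we obtain
\begin{equation}\label{eq:inner}
\Phi(u_T)\leq\varphi_k(x)+\beta_k\Big(E_{k-1}-E_k+\frac{T\sigma^2}{A_T}\Big),
\end{equation}
where $E_k:=\frac12\|x-c^k\|^2+\|S(x-v^k)\|^2/A_T$.

By (A1) and (A4), $\varphi_k\leq\varphi\leq\varphi_k+\frac L2\|\cdot-y^k\|^2$ on $\C$. Moreover, $\varphi_k$ is convex, $x^k-y^k=\alpha_k(u_T-c^{k-1})$ and $L\alpha_k\leq\beta_k$. Hence
\begin{equation}\label{eq:outer}
\varphi(x^k)\leq(1-\alpha_k)\varphi(x^{k-1})+\alpha_k\Phi(u_T).
\end{equation}
Combining \eqref{eq:A}, \eqref{eq:inner} and \eqref{eq:outer} with $k\beta_k=2L$ yields
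$$A_k\big(\varphi(x^k)-\varphi(x)\big)\leq A_{k-1}\big(\varphi(x^{k-1})-\varphi(x)\big)+2L\Big(E_{k-1}-E_k+\frac{T\sigma^2}{A_T}\Big).$$
Summing over $k$ gives $A_N(\varphi(x^N)-\varphi(x))\leq2LE_0+2LNT\sigma^2/A_T$. The bounds $A_N\geq N^2/2$ and $A_T\geq T^2/2$ now give \eqref{eq:rate}.
\end{proof}

We can now state the main upper bound. The choice $R=\Omega$ is always admissible in it.

\begin{theorem}\label{th:main}
Assume (A4). Let $q\geq1$, $\delta\in(0,1)$ and $0<\eps\leq L\Omega^2$. Let $R\in(0,\Omega]$ satisfy $\|x^0-x^*\|\leq R$ for some minimizer $x^*$ of $\varphi$. Run Algorithm~\ref{alg:main} with $S$, $\rho$ and $\ell$ as in Section~\ref{sec:prob}, and with
$$N:=\bigg\lceil\sqrt{\frac{8LR^2}{\eps}}\bigg\rceil,\qquad T:=\bigg\lceil10\sqrt\ell+\frac{32L\rho^2}{N\eps}\bigg\rceil,\qquad\eta:=\min\Big\{\frac{\delta}{4NT},\frac{\eps}{240\,\ell L\Omega^2}\Big\}.$$
Then $x^N$ is an $\eps$-solution with probability at least $1-\delta$. The algorithm uses $N$ evaluations of $H$ and its Jacobian, and
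\begin{equation}\label{eq:count}
\Oh\bigg(\Big(1+\sqrt{\frac{LR^2}{\eps}}+\frac L\eps\min\Big\{\Omega^2,\frac{W^2}{q}\Big\}\Big)\,\ln\frac4\delta\,\ln^2\frac{4qL\Omega^2}{\delta\eps}\bigg)
\end{equation}
subproblems with $m+2q$ pieces. The implied constant is absolute. If $q\geq n$, the term containing the minimum can be deleted.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:sketch} with $y=x^*-x^0$. Apply Lemma~\ref{le:prox} to each call of Algorithm~\ref{alg:prox}, conditionally on $S$ and on the preceding calls. All their conclusions hold together with probability at least $1-3\delta/4-NT\eta\geq1-\delta$. On this event, \eqref{eq:rate} gives
$$\varphi(x^N)-\varphi(x^*)\leq\frac{2LR^2}{N^2}+\frac{200\,\ell LR^2}{N^2T^2}+\frac{8L\rho^2}{NT}+\frac{600\,\eta\ell L\Omega^2}{NT}.$$
Each of the four terms is at most $\eps/4$. For the second and fourth we use $T\geq10\sqrt\ell\geq10$.

Next, $NT\leq(10\sqrt\ell+1)N+32L\rho^2/\eps$. In particular, $1/\eta=\Oh(\ell L\Omega^2/(\delta\eps))$. Each of the $NT$ calls solves $\Oh(\ln^2(q/\eta))$ subproblems, so \eqref{eq:count} follows from \eqref{eq:rho}. If $q\geq n$, then $\rho=0$.
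\end{proof}

From now on, $\Ot$ hides a fixed power of $\ln(4qL\Omega^2/(\delta\eps))$.

\begin{remark}\label{rem:poly}
If $\C$ is a polytope with $V$ vertices, \eqref{eq:count} becomes
$$\Ot\bigg(\sqrt{\frac{L\Omega^2}{\eps}}+\frac{L\Omega^2}{\eps}\cdot\frac{\ln V}{q}\bigg).$$
Thus about $\sqrt{L\Omega^2/\eps}\,\ln V$ additional pieces suffice to match the accelerated proximal bound up to logarithms. For a simplex or an $\ell_1$-ball, this number depends only logarithmically on $n$. For an arbitrary $\C$, the choice $q=n$ suffices. In the robust problems of \cite{AFP23}, this choice adds $2n$ inequalities to a linear program that already has $mn$ equations. If auxiliary variables are allowed, the quadratic term in \eqref{eq:Psi} can also be approximated by the construction of Ben-Tal and Nemirovski \cite{BN}. That construction does not give a subproblem \eqref{eq:sub} with few pieces.
\end{remark}

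\begin{remark}
The reference vector can be avoided, as in \cite{TFY23}. In iteration $k$, replace $r$ by $F(x^{k-1})$, and put $s_k:=\min_j(f_j(x^k)-f_j(x))$. The argument for \eqref{eq:outer}, applied to each objective, gives $f_j(x^k)\leq f_j(x^{k-1})+\alpha_k\Phi(u_T)$. Also $\varphi_k(x)\leq-s_{k-1}$. Therefore \eqref{eq:rate} holds with $s_N$ on the left. With $R=\Omega$, the proof of Theorem~\ref{th:main} then shows that, with probability at least $1-\delta$, we have $\min_j(f_j(x^N)-f_j(x))\leq\eps$ for all $x\in\C$. Here $\|S(x-x^0)\|$ is bounded by $\Omega_S$.
\end{remark}

\subsection{Strongly convex and nonconvex problems}

In this subsection, $q\geq1$, $\delta\in(0,1)$ and $0<\eps\leq L\Omega^2$. All subproblems have $m+2q$ pieces.

\begin{corollary}\label{co:sc}
Suppose that each $h_j$ is $\nu$-strongly convex, with $0<\nu\leq L$. A restarted version of Algorithm~\ref{alg:main} finds an $\eps$-solution with probability at least $1-\delta$. It uses $\Oh(\sqrt{L/\nu}\,\ln(2L\Omega^2/\eps))$ Jacobian evaluations, and the number of subproblems is
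$$\Ot\Big(\sqrt{L/\nu}+\frac L\eps\min\Big\{\Omega^2,\frac{W^2}{q}\Big\}\Big).$$
\end{corollary}
\begin{proof}
For $s=0,1,\ldots$, put $R_s^2:=2^{-s}\Omega^2$ and $\eps_s:=\max\{\eps,\nu R_s^2/4\}$. Stage $s$ applies Theorem~\ref{th:main} with $R_s$ and $\eps_s$. It starts at the previous output, keeps the same $r$, and draws a new matrix $S$. Stop after the first stage with $\eps_s=\eps$. There are at most $\bar s:=1+\lceil\log_2(L\Omega^2/\eps)\rceil$ stages, and each is given failure probability $\delta/\bar s$.

The function $\varphi$ is $\nu$-strongly convex. Hence a successful stage other than the last returns $x$ with $\|x-x^*\|^2\leq2\eps_s/\nu=R_{s+1}^2$, as the next stage requires. The counts follow from $LR_s^2/\eps_s\leq4L/\nu$ and $\eps_s\geq\eps$.
\end{proof}

Without convexity, we measure Pareto criticality by the proximal gap
$$\theta_L(x):=\min_{u\in\C}\ \max_{j\in\J}\Big(g_j(u)-g_j(x)+\langle\nabla h_j(x),u-x\rangle+\frac L2\|u-x\|^2\Big)\leq0.$$
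It vanishes exactly at Pareto critical points \cite{TFY19}. With $1$ in place of $L$, it is the criticality test in the experiments of \cite{AFP23}. Put $\Delta:=\min_j(f_j(x^0)-\min_\C f_j)$. The analysis of \cite{AFP23} gives $|\theta_L|\leq\eps$ after $\Oh(1+\Delta L\Omega^2/\eps^2)$ subproblems, whereas the proximal gradient method needs $\Oh(1+\Delta/\eps)$ steps. The next bound interpolates between the two, up to logarithms.

\begin{corollary}
Under (A1)--(A3), there is a randomized method whose outer iterates decrease every objective and whose output satisfies $|\theta_L(x)|\leq\eps$ with probability at least $1-\delta$. It uses at most $1+2\Delta/\eps$ Jacobian evaluations, and the number of subproblems is
$$\Ot\Big(\Big(1+\frac\Delta\eps\Big)\Big(1+\frac L\eps\min\Big\{\Omega^2,\frac{W^2}{q}\Big\}\Big)\Big),$$
where $\Ot$ also hides a power of $\ln(2+\Delta/\eps)$.
\end{corollary}
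\begin{proof}
At the current point $x$, let $\tilde\varphi$ be the function minimized in the definition of $\theta_L(x)$. It has the form treated in Corollary~\ref{co:sc}, with $\nu=L$ and $r=G(x)$, and one Jacobian of $H$ determines it. In round $i=1,2,\ldots$, use that corollary, with failure probability $\delta/(2i^2)$, to seek $u$ with $\tilde\varphi(u)\leq\theta_L(x)+\eps/2$.

If $\tilde\varphi(u)\leq-\eps/2$, replace $x$ by $u$. By (A1), every objective then decreases by at least $\eps/2$, so this happens at most $2\Delta/\eps$ times. Otherwise, return $x$. With probability at least $1-\delta$ no round fails, and then $\theta_L(x)\geq\tilde\varphi(u)-\eps/2>-\eps$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

In this section, $m\geq1$ is arbitrary, every $g_j$ is the indicator function of $\C$, and $h_j(x)=\frac L2\|x\|^2$. The {\it error} of a point $\hat x\in\R^n$ is $f_1(\hat x)-\min f_1$. It equals $\varphi(\hat x)-\min\varphi$ for every $r$, and it is infinite if $\hat x\notin\C$. The values of $G$ that a method may compute are all zero, so only $x^0$ and the subproblems carry information about $\C$.

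Fix integers $B\geq1$ and $P\geq2$, and a number $D>0$. Let $\Sigma\subset\R^{BP}$ be the product of $B$ standard simplices with $P$ vertices each. For $U\in\R^{n\times BP}$ with orthonormal columns, define
$$\C_U:=\Big\{\frac{D}{\sqrt{2B}}\,U\lambda\ \Big|\ \lambda\in\Sigma\Big\}.$$
Since $\diam(\Sigma)=\sqrt{2B}$ and $w(\Sigma)\leq B\sqrt{2\ln P}$, we have
\begin{equation}\label{eq:hard}
\diam(\C_U)=D,\qquad w(\C_U)\leq D\sqrt{B\ln P}.
\end{equation}
The starting point $x^0$ corresponds to the first vertex in each factor. The solver returns the point corresponding to the lexicographically largest optimal $\lambda$.

\begin{lemma}\label{le:sparse}
For these instances, the following hold.
\begin{itemize}
\item[(i)] For a subproblem with $M$ pieces, the vector $\lambda$ chosen by the solver is determined by the data $U^Ta_i$ and $b_i$. It has at most $B+M$ nonzero entries.
\item[(ii)] If $\hat x\in\C_U$ lies in the span of at most $BP/2$ columns of $U$, then its error is at least $LD^2/(4P)$.
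\end{itemize}
\end{lemma}
\begin{proof}
(i) The subproblem, written in the variable $\lambda$, involves only these data. All points of the polytope
$$\{\lambda'\in\Sigma\mid\langle U^Ta_i,\lambda'-\lambda\rangle=0,\ i=1,\ldots,M\}$$
are optimal. Thus $\lambda$ is its lexicographically largest point, and hence a vertex. The polytope is defined by nonnegativity and $B+M$ equations, so a vertex has at most $B+M$ nonzero entries.

(ii) The vector $\lambda$ corresponding to $\hat x$ has at most $BP/2$ nonzero entries, and they sum to $B$. Therefore $\|\lambda\|^2\geq2B/P$. The barycenter of $\Sigma$ has squared norm $B/P$. Since the objective equals $LD^2\|\lambda\|^2/(4B)$, the claim follows.
\end{proof}

For $B=M$, item (i) says that a subproblem uses at most twice as many columns as a single vertex of $\C_U$ does. We now show that, when $U$ is random, a method cannot use the remaining columns.

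\begin{theorem}\label{th:rand}
Let $K,M\geq1$, $n>7KM$ and $L,\Omega,W>0$. For every randomized method that solves at most $K$ subproblems with $M$ pieces, there are a problem in $\R^n$ satisfying (A1)--(A4) and a solver for which, with probability one, the error of the output is at least
\begin{equation}\label{eq:lower}
\frac{L}{24K}\min\Big\{\Omega^2,\frac{W^2}{M\ln(6K)}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Take $B=M$, $P=6K$ and $D^2=\min\{\Omega^2,W^2/(M\ln(6K))\}$. By \eqref{eq:hard}, condition (A3) holds. Draw $U$ uniformly among the matrices with orthonormal columns. By Fubini's theorem, it suffices to prove that every deterministic method has error at least \eqref{eq:lower} for almost every $U$.

We simulate the run by two operations. To {\it probe} a vector $a$ is to disclose $U^Ta$. To {\it expose} a column of $U$ is to disclose that column. First expose the $M$ columns used by $x^0$. For each subproblem, probe $a_1,\ldots,a_M$, compute the solver's $\lambda$, and expose the columns in its support. This determines the answer. Finally, probe the output $\hat x$. Each operation is determined by what was disclosed before it. By Lemma~\ref{le:sparse}(i), the number of exposed columns is at most $M+2KM\leq BP/2$.

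At any moment, let $\mathcal K$ be the span of the probed vectors and the exposed columns. Let $\mathbb G$ be the group of orthogonal maps of $\R^n$ that fix $\mathcal K$ pointwise. Conditionally on what has been disclosed, the law of $U$ is invariant under $U\mapsto OU$ for all $O\in\mathbb G$. Indeed, this holds initially. A probe of $a$ preserves the property, because $U^Ta$ is unchanged by every $O\in\mathbb G$ that fixes $a$. An exposure preserves it too: the map from $U$ to a given column commutes with the compact group $\mathbb G$, so the conditional law given that column is invariant under its stabilizer.

Let $\mathcal E$ be the range of $U$. We claim that almost surely, at every moment,
\begin{equation}\label{eq:span}
\mathcal K\cap\mathcal E\ \text{ is the span of the exposed columns.}
\end{equation}
Exposing a column $v\in\mathcal E$ replaces $\mathcal K\cap\mathcal E$ by $(\mathcal K\cap\mathcal E)+\R v$, which preserves \eqref{eq:span}. Probing a vector of $\mathcal K$ changes nothing. Now suppose that $a\notin\mathcal K$ is about to be probed. At most $KM$ vectors were probed earlier, so
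$$\dim(\mathcal K+\mathcal E)\leq KM+BP=7KM<n.$$
Condition on what has been disclosed, and let $O$ be uniform in $\mathbb G$ and independent of $U$. By invariance, the events $a\in\mathcal K+\mathcal E$ and $Oa\in\mathcal K+\mathcal E$ have the same probability. The component of $Oa$ in $\mathcal K^\perp$ is uniform on a sphere of positive radius, while $(\mathcal K+\mathcal E)\cap\mathcal K^\perp$ is a proper subspace of $\mathcal K^\perp$. This probability is therefore zero. Thus almost surely $a\notin\mathcal K+\mathcal E$, and then $(\mathcal K+\R a)\cap\mathcal E=\mathcal K\cap\mathcal E$. This proves \eqref{eq:span}.

After the last probe, $\hat x\in\mathcal K$. If $\hat x\notin\C_U$, the error is infinite. Otherwise $\hat x\in\mathcal K\cap\mathcal E$. By \eqref{eq:span} and Lemma~\ref{le:sparse}(ii), the error is then at least $LD^2/(24K)$.
\end{proof}

Combining the upper and lower bounds gives the complexity announced in the introduction.

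\begin{corollary}
Let $M\geq2m+2$ and $0<\eps\leq L\Omega^2$, and let $\Gamma$ be as in \eqref{eq:Gamma}. Let $K^*$ be the least $K\geq1$ such that, in every dimension, some randomized method using at most $K$ subproblems with $M$ pieces finds an $\eps$-solution of each problem satisfying (A1)--(A4), with probability at least $1/2$. Then
$$K^*\ln(6K^*)\geq\Gamma/24\qquad\text{and}\qquad K^*=\Ot\big(\sqrt{L\Omega^2/\eps}+\Gamma\big).$$
In particular, $K^*$ equals $\Gamma$ up to logarithmic factors whenever $M\leq(W/\Omega)^2\sqrt{L\Omega^2/\eps}$. On the subclass where the $h_j$ are $\nu$-strongly convex, with $L/\nu$ fixed, the corresponding number equals $1+\Gamma$ up to logarithmic factors, for every $M\geq2m+2$.
\end{corollary}
\begin{proof}
The lower bound follows from \eqref{eq:lower} and $\ln(6K)\geq1$. The hard instances are $L$-strongly convex, so it also holds on the subclass. For the upper bounds, apply Theorem~\ref{th:main} and Corollary~\ref{co:sc} with $\delta=1/2$ and $q=\lfloor(M-m)/2\rfloor\geq M/4$. The stated restriction on $M$ is equivalent to $\Gamma\geq\sqrt{L\Omega^2/\eps}$.
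\end{proof}

We next show that deterministic methods gain nothing from additional pieces, even on sets of small width.

\begin{theorem}\label{th:det}
Let $K,M\geq1$, $n>7KM$ and $W\geq\Omega\sqrt{\ln(6K)}$. For every deterministic method that solves at most $K$ subproblems with $M$ pieces, there are a problem in $\R^n$ satisfying (A1)--(A4) and a solver for which the error of the output is at least $L\Omega^2/(24K)$. The set $\C$ can be taken to be a regular simplex with $6K$ vertices.
\end{theorem}
\begin{proof}
Take $B=1$, $P=6K$ and $D=\Omega$. We may assume that exactly $K$ subproblems are solved. We choose the orthonormal columns $U_1,\ldots,U_P$ during the run. Fix $U_1$ arbitrarily. On receiving the $k$-th subproblem, choose $U_{k+1}$ orthogonal to the earlier columns and to all vectors $a_i$ of the first $k$ subproblems. After receiving the output $\hat x$, choose the remaining columns orthogonal to the earlier ones, to all vectors $a_i$, and to $\hat x$. This is possible because $n\geq KM+1+6K$.

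In the $k$-th subproblem, the entries $k+1,\ldots,P$ of every $U^Ta_i$ vanish, whatever the later choices are. Moving the weight of all these entries of $\lambda$ to entry $k+1$ preserves optimality. Hence the lexicographically largest optimal $\lambda$ is supported on the first $k+1$ entries. The solver's answer can thus be given from the columns already chosen, and the run is consistent with the final $U$.

If $\hat x\in\C_U$, it lies in the span of the first $K+1\leq P/2$ columns. Lemma~\ref{le:sparse}(ii) completes the proof.
\end{proof}

\begin{remark}\label{rem:sep}
Consider the instances of Theorem~\ref{th:det} with $\eps=L\Omega^2/(25K)$, $q=\lceil K\ln(6K)\rceil$ and $M=m+2q$. Every deterministic method needs more than $K$ subproblems on some instance. By Corollary~\ref{co:sc}, with $\nu=L$ and $W^2=\Omega^2\ln(6K)$, a randomized method solves each instance, with probability at least $1/2$, using a number of subproblems polynomial in $\ln(6K)$.
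\end{remark}

\begin{remark}
For $n>8KM$, the proof of Theorem~\ref{th:rand} also applies with any $1\leq B\leq M$, $P=\lceil6KM/B\rceil$ and $D=\Omega$. It gives polytopes with $V=P^B$ vertices on which the error is at least $L\Omega^2\ln V/(28KM\ln P)$. So the factor $(\ln V)/q$ in Remark~\ref{rem:poly} is sharp for these polytopes, up to $\ln P$.
\end{remark}

\begin{remark}
Both lower bounds use only that the objective of a subproblem is a continuous function of $M$ linear forms. They therefore hold when the maximum is replaced by any finite convex function of these forms. This includes the conditional gradient subproblems associated with other ordering cones in $\R^M$.
\end{remark}

\section{Conclusions}\label{sec:concl}

With $M\geq2m+2$ pieces and randomization, the min--max subproblem of multiobjective conditional gradient methods replaces $\Omega^2$ by $\min\{\Omega^2,W^2/M\}$ in the term of order $1/\eps$, up to logarithms. For convex problems in high dimension, and in the model of Definition~\ref{def:sub}, no method improves this term by more than logarithmic factors, and deterministic methods do not improve the classical bound at all.

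We have not determined the optimal number of subproblems for merely convex problems when $M>(W/\Omega)^2\sqrt{L\Omega^2/\eps}$, nor for nonconvex problems. The lower bounds do not cover dimensions $n\leq7KM$. The exact logarithmic factors and the practical performance of the method also remain open.

\begin{thebibliography}{99}\small
\bibitem{AFP21} P.~B. Assun\c c\~ao, O.~P. Ferreira, and L.~F. Prudente. Conditional gradient method for multiobjective optimization. {\it Comput. Optim. Appl.}, 78:741--768, 2021.
\bibitem{AFP23} P.~B. Assun\c c\~ao, O.~P. Ferreira, and L.~F. Prudente. A generalized conditional gradient method for multiobjective composite optimization problems. arXiv:2302.12912, 2023.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In {\it Flavors of Geometry}, pages 1--58. Cambridge University Press, 1997.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. {\it Math. Oper. Res.}, 26:193--205, 2001.
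\bibitem{CZTY} W.~Chen, Y.~Zhao, L.~Tang, and X.~Yang. A tight surrogate-based adaptive step size for the multiobjective conditional gradient method. arXiv:2609.21831, 2026.
\bibitem{DN} N.~Doikov and Yu.~Nesterov. High-order optimization methods for fully composite problems. {\it SIAM J. Optim.}, 32:2402--2427, 2022.
\bibitem{DBBT} B.~Dubois-Taine, F.~Bach, Q.~Berthet, and A.~Taylor. Fast stochastic composite minimization and an accelerated Frank--Wolfe algorithm under parallelization. In {\it NeurIPS}, 2022.
\bibitem{FS} J.~Fliege and B.~F. Svaiter. Steepest descent methods for multicriteria optimization. {\it Math. Methods Oper. Res.}, 51:479--494, 2000.
\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. {\it Naval Res. Logist. Quart.}, 3:95--110, 1956.
\bibitem{GH} D.~Garber and E.~Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. {\it SIAM J. Optim.}, 26:1493--1528, 2016.
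\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In {\it ICML}, 2013.
\bibitem{Lan} G.~Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem{LO} G.~Lan and Y.~Ouyang. Accelerated gradient sliding for structured convex optimization. {\it Comput. Optim. Appl.}, 82:361--394, 2022.
\bibitem{LZ} G.~Lan and Y.~Zhou. Conditional gradient sliding for convex optimization. {\it SIAM J. Optim.}, 26:1379--1409, 2016.
\bibitem{LT} M.~Ledoux and M.~Talagrand. {\it Probability in Banach Spaces}. Springer, 1991.
\bibitem{LogLMO} Logarithmic oracle complexity for convex minimization with linear oracles. Preprint, arXiv:2612.41315.
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. {\it Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{PW} M.~Pilanci and M.~J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. {\it J. Mach. Learn. Res.}, 17(53):1--38, 2016.
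\bibitem{Pokutta} S.~Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.
\bibitem{TFY19} H.~Tanabe, E.~H. Fukuda, and N.~Yamashita. Proximal gradient methods for multiobjective optimization and their applications. {\it Comput. Optim. Appl.}, 72:339--361, 2019.
\bibitem{TFY23} H.~Tanabe, E.~H. Fukuda, and N.~Yamashita. An accelerated proximal gradient method for multiobjective optimization. {\it Comput. Optim. Appl.}, 86:421--455, 2023.
\bibitem{Ver15} R.~Vershynin. Estimation in high dimensions: a geometric perspective. In {\it Sampling Theory, a Renaissance}, pages 3--66. Birkh\"auser, 2015.
\bibitem{Ver18} R.~Vershynin. {\it High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{VDJF} M.-L. Vladarean, N.~Doikov, M.~Jaggi, and N.~Flammarion. Linearization algorithms for fully composite optimization. In {\it COLT}, 2023. arXiv:2302.12808.
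\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In {\it NeurIPS}, 2016.
\end{thebibliography}
\end{document}
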